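# Selecting Penalty Parameters for Arbitrary Norms: The Multiplier Bootstrap and Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty parameter of a norm-penalized M-estimator is commonly tied to a quantile of the dual norm of the score. We determine, up to logarithms, how accurately such quantiles can be learned for every design and every penalty norm. Fix $n$ regressor vectors of any dimension, and let the residuals be observed, independent, centered and bounded by one. Ask for the quantile simultaneously for the given penalty and all stronger ones. Up to powers of $\ln n$, the minimax error is $1/n$ times the hereditary discrepancy of the regressor vectors in the dual norm, and the Gaussian multiplier bootstrap attains it. The same holds for the whole law of the score in Wasserstein distance. We extend the Wasserstein upper bound to random sampling, and give conditions under which bootstrapping after cross-validation is valid in the logit model with an arbitrary penalty norm. As a by-product, the empirical process of any distribution function on $\mathbb R^d$ can be coupled with its Gaussian limit with expected uniform error at most $C_d(\ln n)^{d+5/2}/\sqrt n$.

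## 1 Introduction

Let $\theta_0$ minimize $\mathrm E[m(X^\top\theta,Y)]$ over $\mathbb R^p$, where the loss $m$ is convex in its first argument. Given a norm $\mathcal R$ and $n$ observations, consider

$$\widehat\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\big\{\mathbb E_n[m(X_i^\top\theta,Y_i)]+\lambda\mathcal R(\theta)\big\}.\tag{1.1}$$

Write $U_i=m_1'(X_i^\top\theta_0,Y_i)$ for the residual, $S_n=\mathbb E_n[U_iX_i]$ for the score, and $\|\cdot\|$ for the norm dual to $\mathcal R$. Error bounds for (1.1) hold on the event that $\lambda$ exceeds a fixed multiple of $\|S_n\|$, and they worsen as $\lambda$ grows (Negahban et al., 2012). One therefore wants $\lambda$ to be a fixed multiple of an upper quantile of $\|S_n\|$.

For the $\ell_1$ penalty, Chetverikov and Sørensen (2025) estimate this quantile by a Gaussian multiplier bootstrap applied to cross-validated residuals. Lederer and Vogt (2021) give a related method for the linear model. The justification is the central limit theorem over rectangles of Chernozhukov, Chetverikov and Kato (2017). That theorem is specific to the maximum norm, and its conditions are sufficient rather than necessary. Which feature of a design and a penalty actually governs the accuracy of the bootstrap, and could another method do better?

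We show that the answer is a classical combinatorial quantity. The *hereditary discrepancy* of $x_1,\dots,x_n$ is

$$\mathrm{hd}=\mathrm{hd}(x_1,\dots,x_n):=\max_{J\subseteq[n]}\ \min_{\chi\in\{-1,1\}^J}\Big\|\sum_{i\in J}\chi_ix_i\Big\|.$$

Fix the regressors at these values, and let the residuals be independent, centered and bounded by one. Judge a method that sees the residuals by its largest quantile error over all penalties at least as strong as $\mathcal R$. Theorems 3.1 and 3.2 give, with universal constants,

$$\frac{c}{\ln^{5/2}n}\cdot\frac{\mathrm{hd}}n\ \le\ \text{minimax error}\ \le\ \text{worst-case bootstrap error}\ \le\ C\ln^5n\cdot\frac{\mathrm{hd}}n.\tag{1.2}$$

Nothing is assumed about the dimension, the norm or the eigenvalues of the design. For $p=1$, $\mathrm{hd}$ is $\max_i|x_i|$. Small discrepancy thus plays the role of Lindeberg's condition in a general normed space.

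The same analysis applies to empirical processes, where it turns discrepancy bounds into Gaussian couplings. For the empirical distribution function, couplings with error $n^{-1/2}$ times a power of $\ln n$ are classical in dimension one (Komlós, Major and Tusnády, 1975) and for the uniform law in dimension two (Tusnády, 1977). For $d\ge3$, the earlier bounds known to us lose a power of $n$. An example is the rate $n^{-1/(2d)}$, up to logarithms, of Massart (1989) and Rio (1994). Corollary 5.1 removes this loss for every $d$ and every distribution.

Several lines of earlier work are relevant.

- Gaussian approximation over rectangles has recently been sharpened by Aronow and Lopatto (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026). Over all convex sets, the bound of Ling (2026) is informative only if $p^3/n\to0$.
- Couplings with explicit dependence on the dimension are given by Zhai (2018), Eldan, Mikulincer and Zhai (2020), and Cattaneo, Masini and Underwood (2024, 2026).
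- Giné and Zinn (1990) characterize bootstrap consistency for a fixed class of functions, without rates. Beck (1985) obtains lower bounds on couplings from discrepancy theory.

We are not aware of an earlier upper bound on couplings in terms of discrepancy, or of a two-sided bound that holds for each design.

Our proofs use two existing ideas. One is the approximate description of hereditary discrepancy by enclosing ellipsoids, due to Banaszczyk (1998) and Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018). The other is the martingale coupling of Eldan, Mikulincer and Zhai (2020), who analyze it in the Euclidean norm. We bound the volatility of the coupling error in *operator* norm, relative to an enclosing ellipsoid and with no eigenvalue condition. This controls every norm at once. The lower bound is a volume argument.

Section 2 gives examples. Section 3 contains the two-sided bound, Section 4 treats random sampling and estimated residuals, and Section 5 treats empirical processes. Proofs are in Appendices A and B, and the main cited tools are stated in Appendix C.

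### Notation

We take $n\ge3$ and write $[n]=\{1,\dots,n\}$. Sample averages are $\mathbb E_n$, or $\mathbb E_I$ over $i\in I$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. The vector $\Gamma$ is standard Gaussian, and $e_1,e_2,\dots$ are independent standard Gaussian multipliers, independent of the data.

For a seminorm $N$ and $Q\succeq0$, let $\nu(Q)=\mathrm N(0,Q)$ and $\ell_N(Q)=\mathrm E[N(Q^{1/2}\Gamma)]$. We write $\ell(Q)$ when $N=\|\cdot\|$. The distance $\mathcal W(\mu,\mu')$ is the infimum of $\mathrm E\|S-S'\|$ over couplings of $\mu$ and $\mu'$, and $\mathcal L(\cdot)$ denotes a law. The constants $c,C>0$ are universal unless subscripted, and may change between occurrences.

## 2 Examples

It is easier to compute with ellipsoids than with signs. Define the *leverage width*

$$\omega=\omega(x_1,\dots,x_n):=\inf\big\{\ell(Q):\ x_ix_i^\top\preceq Q\text{ for all }i\in[n]\big\},$$

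and call $Q$ *feasible* if it satisfies these constraints. The following lemma is due to Banaszczyk (1998) and Dadush et al. (2018).

**Lemma 2.1 (Width and Discrepancy).** *For every norm and all $x_1,\dots,x_n$, we have $\mathrm{hd}/10\le\omega\le C\,\mathrm{hd}\,\ln^{5/2}n$.*

**Example 1 (Balanced Design, Arbitrary Penalty).** Let $H=\sum_ix_ix_i^\top$, and let $h=\max_ix_i^\top H^+x_i$ be the maximal leverage. Then $hH$ is feasible, so $\omega\le\sqrt h\,\ell(H)$ for every norm. This covers group, sorted-$\ell_1$, nuclear and tensor norms. In a balanced design of full column rank, $h$ is of order $p/n$. ∎

**Example 2 (Dummies and Interactions).** Suppose that each $x_i\in\{0,1\}^p$ has at most $k$ non-zero entries. Then $kI$ is feasible. For the $\ell_1$ penalty, $\omega\le\sqrt{2k\ln(2p)}$, however rare the individual categories are. ∎

**Example 3 (Threshold Regressors).** Let $z_1,\dots,z_n\in\mathbb R^d$. Let the regressors be the indicators $\mathbf 1\{z_i\le t\}$, with coordinatewise inequality and $t$ in any finite set. For the $\ell_1$ penalty, $\omega\le C_d(\ln n)^{d+1/2}$ whatever the number of thresholds; see Appendix A. ∎

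**Example 4 (Dense Orthogonal Design).** Let $x_1,\dots,x_n$ be the rows of a Hadamard matrix, and use the $\ell_1$ penalty. Every signed sum of all the rows has Euclidean norm $n$, so $\mathrm{hd}\ge\sqrt n$. Here $\mathrm{hd}/n$ is as large as the score itself, up to a logarithm. ∎

## 3 Non-Asymptotic Bounds on Calibration Error

**Assumption 3.1 (Fixed Design).** The regressors $x_1,\dots,x_n\in\mathbb R^p$ are non-random. The residuals $U_1,\dots,U_n$ are independent, with $\mathrm E[U_i]=0$ and $|U_i|\le1$.

The residuals may be heteroskedastic and skewed. Let $\mathcal P$ be the set of their admissible joint laws, and let $S_n^e=\mathbb E_n[e_iU_ix_i]$. For a seminorm $N$ and a level $\alpha$, define three $(1-\alpha)$-quantiles:

- $q_N$, that of $N(S_n)$;
- $\widetilde q_N$, that of $N(S_n^e)$ given the residuals;
- $g_N$, that of $N(G_n)$, where $G_n\sim\nu(\operatorname{Cov}S_n)$.

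Let $\mathcal N$ be the set of seminorms $N\le\|\cdot\|$. These are the duals of the penalties at least as strong as $\mathcal R$, which include $\mathcal R$ combined with any linear restrictions on $\theta$. A *rule* $\check q$ assigns to each $N\in\mathcal N$ a measurable function $\check q_N$ of the residuals. Its risk is

$$\mathrm{Risk}(\check q):=\sup_{P\in\mathcal P}\mathrm E_P\Big[\sup_{N\in\mathcal N}|\check q_N-q_N|\Big],$$

with outer expectation if needed.

**Theorem 3.1 (Upper Bound: Multiplier Bootstrap).** *Let Assumption 3.1 hold, let $\alpha\in[1/n,1/2]$, and let $Q$ be feasible. There is a random variable $\Xi$ with $\mathrm E[\Xi]\le C\ln^{5/2}n$ such that, simultaneously for all seminorms $N$,*

$$|q_N-g_N|+|\widetilde q_N-g_N|\le\Xi\,\ell_N(Q)/n.\tag{3.1}$$

*In particular, $\mathrm{Risk}(\widetilde q)\le C\omega\ln^{5/2}(n)/n$. Moreover,*

$$\mathrm E\big[\mathcal W\big(\mathcal L(S_n^e\mid U),\mathcal L(S_n)\big)\big]\le C\omega\ln^2(n)/n.\tag{3.2}$$

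**Theorem 3.2 (Lower Bound: Any Method).** *For every design, every norm, every $\alpha\in(0,1/2]$ and every rule $\check q$,*

$$\mathrm{Risk}(\check q)\ge\frac{c\,\omega}{n\ln^{5/2}n}.$$

*The same bound holds for $\sup_{P\in\mathcal P}\mathrm E_P[\mathcal W(\check\mu,\mathcal L(S_n))]$, for every estimator $\check\mu$ of the law of the score based on the residuals.*

Together with Lemma 2.1, these theorems give (1.2). The bootstrap itself uses neither $Q$ nor $\mathrm{hd}$. Example 1 yields a simple criterion that does not involve the norm.

**Corollary 3.1 (All Penalties at Once).** *Let Assumption 3.1 hold with $\min_i\mathrm E[U_i^2]$ bounded away from zero, and let $\alpha\in[1/n,1/2]$. If the maximal leverage satisfies $h\ln^5n\to0$, then $\sup_N|\widetilde q_N/q_N-1|\to_{\mathrm P}0$. The supremum is over all seminorms that do not vanish on every $x_i$.*

**Remark 3.1 (Huber's Condition).** The condition $h\to0$ is the classical one for asymptotic normality of each linear contrast (Huber, 1973). By Corollary 3.1, a logarithmic strengthening suffices for all norms simultaneously, including norms chosen after seeing the data. ∎

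**Remark 3.2 (Scope).** Theorem 3.2 concerns simultaneous calibration and the whole law of the score. One prespecified norm can be easier. For dense designs with $p\ge n$, results for rectangles can still justify bootstrapping the maximum norm, and our bounds do not replace them. Example 4 shows that no method can then offer a comparable guarantee for all stronger penalties at once. We do not claim that the powers of $\ln n$ are sharp. ∎

## 4 Bootstrapping after Cross-Validation

We now let the observations $(X_i,Y_i)$ be i.i.d. Their law, the dimension and the norm may all change with $n$.

### 4.1 Bootstrapping the Penalty Level

For a random vector $Z$ with i.i.d. copies $Z_i$, define

$$\rho_n(Z):=\sum_{m\in\{2n,4n,8n,\dots\}}\frac{\ln^2m}{\sqrt m}\,\mathrm E[\omega(Z_1,\dots,Z_m)].$$

If the expected widths are at most $Am^\kappa\ln^bm$ with $\kappa<1/2$, then $\rho_n(Z)\le C_{\kappa,b}An^{\kappa-1/2}\ln^{b+2}n$.

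**Theorem 4.1 (Random Sampling).** *Let $\mathrm E|Z|^2<\infty$, $\Sigma=\mathrm E[ZZ^\top]$ and $\widehat\Sigma_n=\mathbb E_n[Z_iZ_i^\top]$. Then*

$$\mathrm E\big[\mathcal W(\nu(\widehat\Sigma_n),\nu(\Sigma))\big]\le C\rho_n(Z).\tag{4.1}$$

*If also $\mathrm E[Z]=0$, then*

$$\mathcal W\big(\mathcal L(\sqrt n\,\mathbb E_n[Z_i]),\nu(\Sigma)\big)\le C\rho_n(Z).\tag{4.2}$$

We apply this to $Z=UX$. The residual need not be bounded or conditionally centered.

**Assumption 4.1 (Score).** $\mathrm E|UX|^2<\infty$, $\mathrm E[UX]=0$, and $\Sigma:=\mathrm E[U^2XX^\top]\ne0$.

Let $q_n$ be the $(1-\alpha_n)$-quantile of $\|S_n\|$. Given residual estimates $\widehat U_i$, let $\widehat q_n$ be the $(1-\alpha_n)$-quantile of $\|\mathbb E_n[e_i\widehat U_iX_i]\|$ given the data. Measure the residual error by

$$\Delta_n:=\ell\big(\mathbb E_n[(\widehat U_i-U_i)^2X_iX_i^\top]\big).$$

**Theorem 4.2 (Generic Bootstrap Method).** *Let Assumption 4.1 hold and let $\alpha_n\in(0,1/2]$. If $\rho_n(UX)+\Delta_n=o_{\mathrm P}(\alpha_n\ell(\Sigma))$, then $\widehat q_n/q_n\to_{\mathrm P}1$. Hence, for constants $c_0>c_1\ge1$, the penalty level $c_0\widehat q_n$ is at least $c_1\|S_n\|$ with probability at least $1-\alpha_n-o(1)$.*

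### 4.2 Cross-Validating Residuals

We verify the condition on $\Delta_n$ in the logit model, for the procedure of Chetverikov and Sørensen (2025) with $\mathcal R$ in place of the $\ell_1$ norm. Here $\mathrm P(Y=1\mid X)=F(X^\top\theta_0)$ with $F(t)=1/(1+\mathrm e^{-t})$, and $m(t,y)=\ln(1+\mathrm e^t)-yt$.

Partition $[n]$ into folds $I_1,\dots,I_K$, and let $\widehat\theta_k(\lambda)$ solve (1.1) without fold $k$. Choose $\widehat\lambda$ from a set $\Lambda_n$ by minimizing the total held-out loss. For $i\in I_k$, set $\widehat U_i=F(X_i^\top\widehat\theta_k(\widehat\lambda))-Y_i$.

**Assumption 4.2 (Folds and Candidates).** The number $K\ge2$ is fixed, and $\min_k|I_k|/n$ is bounded away from zero. The set $\Lambda_n\subset(0,\infty)$ is non-random and has at most $n$ elements. It contains some $\lambda_n^*$ with $\mathrm E\|\mathbb E_n[e_iX_i]\|=o(\lambda_n^*)$.

Put $\delta_n^2=\lambda_n^*\mathcal R(\theta_0)+\ln(n)/n$ and

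$$\psi(\delta):=\sup\big\{\ell(\mathrm E[v(X)^2XX^\top]):\ |v|\le1,\ \mathrm E[v(X)^2]\le\delta^2\big\}.$$

**Theorem 4.3 (Cross-Validated Residuals, Logit Model).** *In the logit model with $0<\mathrm E|X|^2<\infty$, let Assumption 4.2 hold and let $\alpha_n\in(0,1/2]$. If*

$$|\Lambda_n|\,\rho_n(X)+\psi(\delta_n)=o(\alpha_n\ell(\Sigma)),\tag{4.3}$$

*then the conclusions of Theorem 4.2 hold.*

**Remark 4.1 (Primitive Conditions).** Suppose that $\Sigma\succeq aI$, $|X|^2\le Ap$ and $\mathrm E[(X^\top u)^4]\le A|u|^4$ for constants $a,A>0$. Up to constants, $\rho_n(X)$ is at most $\sqrt{p/n}\,\ln^2(n)\,\ell(I)$. By the Cauchy–Schwarz inequality, $\psi(\delta)$ is at most a constant times $\sqrt\delta\,\ell(I)$. For any norm, (4.3) therefore holds if

$$|\Lambda_n|\sqrt{p/n}\,\ln^2n+\sqrt{\delta_n}=o(\alpha_n).$$

In Examples 2 and 3, one has $\psi(\delta)\le\delta\sqrt{2\ln(2p)}$, and $p$ may far exceed $n$. ∎

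## 5 Revisiting Strong Approximation of Empirical Processes

Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions, and let $\zeta_1,\dots,\zeta_n$ be i.i.d. with law $P$. Define

$$\mathbb G_nf=\sqrt n\,(\mathbb E_n[f(\zeta_i)]-Pf),\qquad\mathbb G_n^ef=\sqrt n\,\mathbb E_n\big[e_i(f(\zeta_i)-\mathbb E_nf)\big].$$

Let $\mathbb G_P$ be the centered Gaussian process with the covariance of $\mathbb G_n$. In this section, $\mathcal W$, $\omega$ and $\mathrm{hd}$ refer to the supremum norm over $\mathcal F$. Put

$$a_n(P)=\mathcal W(\mathcal L(\mathbb G_n),\mathcal L(\mathbb G_P)),\qquad b_n(P)=\mathrm E\big[\mathcal W(\mathcal L(\mathbb G_n^e\mid\zeta),\mathcal L(\mathbb G_n))\big].$$

Write $x(z)=(f(z))_{f\in\mathcal F}$. Let $D_m$ be the supremum of $\mathrm{hd}(x(z_1),\dots,x(z_m))$ over all points $z_1,\dots,z_m$. This is the usual combinatorial discrepancy function of the class.

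**Theorem 5.1 (Couplings and Discrepancy).** *For every $P$,*

$$a_n(P)+b_n(P)\le C\sum_{m\in\{2n,4n,\dots\}}\frac{D_m\ln^{9/2}m}{\sqrt m}.$$

*If all $f\in\mathcal F$ vanish at some point $z_0$, then*

$$\sup_Pa_n(P)\ge\frac{c\,D_n}{\sqrt n\,\ln^{5/2}n}.$$

The condition on $z_0$ is a normalization, since replacing $f$ by $f-f(z_0)$ changes none of the processes. The two bounds agree up to logarithms if $D_m\le A(m/n)^\kappa D_n$ for all $m\ge n$, with constants $A$ and $\kappa<1/2$.

**Corollary 5.1 (Multivariate Distribution Function).** *Let $\mathcal F=\{\mathbf 1\{\cdot\le t\}:t\in\mathbb Q^d\}$. For every law $P$ on $\mathbb R^d$,*

$$a_n(P)+b_n(P)\le C_d\,\frac{(\ln n)^{d+5/2}}{\sqrt n}.$$

**Remark 5.1 (VC Classes).** Suppose that a class of sets picks out at most $Am^v$ subsets of any $m$ points, where $v>1$. Then $D_m\le C_{A,v}\,m^{1/2-1/(2v)}$ (Matoušek, 1995). Theorem 5.1 gives the rate $n^{-1/(2v)}\ln^{9/2}n$ for every $P$, with no condition on densities or boundaries. ∎

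# Appendices

## A Verification for Example 3

We use the dyadic factorization familiar from discrepancy theory; see Matoušek, Nikolov and Talwar (2020). Let $r_j(t)=\#\{i:z_{ij}\le t_j\}$. Then $z_i\le t$ if and only if $r(z_i)\le r(t)$. With $b=\lceil\log_2(n+1)\rceil$, all rank vectors lie in the grid $\{0,\dots,2^b-1\}^d$.

The set $\{r:r\ge r(z_i)\}$ is a disjoint union of at most $(b+1)^d$ products of dyadic intervals. Each grid point lies in exactly $(b+1)^d$ such boxes. Let $A$ be the matrix with rows indexed by thresholds, columns indexed by boxes, and entries $\mathbf 1\{r(t)\in\text{box}\}$.

Then $x_i=Au_i$ with $|u_i|^2\le(b+1)^d$, so $Q=(b+1)^dAA^\top$ is feasible. A vector with law $\nu(Q)$ has at most $2^{bd}$ distinct coordinates, each of variance $(b+1)^{2d}$. Hence $\ell(Q)\le(b+1)^d\sqrt{2\ln(2^{bd+1})}$. ∎

## B Proofs for Statements in Main Text

Put $L=\ln n$. We use four elementary facts, valid for every seminorm $N$.

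**(a)** The function $\ell_N$ is monotone in the semidefinite order, by Jensen's inequality. It is also subadditive.

**(b)** We have $xx^\top\preceq Q$ if and only if $x=Q^{1/2}v$ with $|v|\le1$. In that case, (a) gives $N(x)\le\sqrt{\pi/2}\,\ell_N(Q)$.

**(c)** By (b) and Gaussian concentration, $\mathrm P\big(N(Q^{1/2}\Gamma)>(1+2u)\ell_N(Q)\big)\le\mathrm e^{-u^2/2}$ for $u\ge0$.

**(d)** The distance $\mathcal W$ satisfies the triangle inequality and is convex under mixing. It does not increase when the same independent vector is added to both arguments.

### B.1 Proofs for Section 2

For $J\subseteq[n]$, define

$$\mathcal K_J:=\Big\{u\in\mathbb R^J:\Big\|\sum_{i\in J}u_ix_i\Big\|\le1\Big\},\qquad\beta:=\max_{J\ne\emptyset}\operatorname{vol}(\mathcal K_J)^{-1/|J|}.$$

We set $\operatorname{vol}(\mathcal K_\emptyset)=1$.

**Lemma B.1 (Volume Bound).** $\beta\le\mathrm{hd}$ *and* $\omega\le C\beta L^{5/2}$.

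*Proof of Lemma 2.1.* The second inequality follows from Lemma B.1. For the first, take a feasible $Q$ and write $x_i=Q^{1/2}v_i$. The set $\{u:\|Q^{1/2}u\|\le2\ell(Q)\}$ has Gaussian measure at least $1/2$. Applying Theorem C.2 to each subfamily of the $v_i$ gives $\mathrm{hd}\le10\,\ell(Q)$. ∎

*Proof of Lemma B.1.* The argument follows Dadush et al. (2018). We include it because our lower bounds use $\beta$ directly.

**Step 1: Rounding.** Let $u\in2^{-j}\mathbb Z^J$. The coordinates at which $2^ju$ is odd admit signs $\chi$ with $\|\sum\chi_ix_i\|\le\mathrm{hd}$. Adding $2^{-j}\chi$ moves $u$ into $2^{1-j}\mathbb Z^J$. By iteration, $\mathbb Z^J+\mathrm{hd}\cdot\mathcal K_J$ contains all dyadic points. If $\mathcal K_J$ is bounded, this set is closed and so equals $\mathbb R^J$. Then $\operatorname{vol}(\mathrm{hd}\cdot\mathcal K_J)\ge1$. An unbounded $\mathcal K_J$ has infinite volume. Thus $\beta\le\mathrm{hd}$.

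**Step 2: The optimal ellipsoid.** Let $\phi(u)=\|\sum_iu_ix_i\|$ on $\mathbb R^n$. By adding $\varepsilon|u|$ and letting $\varepsilon\downarrow0$, we may assume that $\phi$ is a norm.

Minimize $\ell_\phi(Q)$ over $n\times n$ matrices $Q\succ0$ whose inverse $R$ satisfies $R_{ii}\le1$ for all $i$. These constraints say that $Q$ is feasible for the standard basis. They imply $Q\succeq I/n$, so the minimum $w$ is attained. Mapping $Q$ through $u\mapsto\sum_iu_ix_i$ shows that $\omega\le w$.

Let $G\sim\nu(Q)$ and $\tau=\nabla\phi(G)$, which lies in the polar body $\mathcal K_{[n]}^\circ$. Differentiating the Gaussian density and integrating by parts,

$$\nabla_R\,\ell_\phi=\tfrac12\mathrm E[\phi(G)(Q-GG^\top)]=-\tfrac12Q\,\mathrm E[\tau G^\top].$$

The constraints are linear in $R$. At the minimum, there is therefore a diagonal $M\succeq0$ with $\mathrm E[\tau G^\top]=RM$ and $M_{ii}R_{ii}=M_{ii}$. Taking traces gives $w=\operatorname{tr}(RM)=\operatorname{tr}M$.

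The linear projection of $\tau$ on $G$ is $T=RMRG$, with covariance $\Omega=RMRMR$. By Theorem C.3 and Markov's inequality,

$$\mathrm P\big(T\in CL\,\mathcal K_{[n]}^\circ\big)\ge1/2.\tag{B.1}$$

**Step 3: A large minor.** The matrix $B=M^{1/2}RM^{1/2}$ has trace $w$. For some $k$, its $k$th largest eigenvalue $b_k$ is therefore at least $w/(k(1+L))$.

We have $B^3=M^{1/2}\Omega M^{1/2}$. The sum of its principal minors of order $k$ is the $k$th elementary symmetric function of its eigenvalues. Hence

$$b_k^{3k}\le\sum_{|J|=k}\det(\Omega_{JJ})\prod_{i\in J}M_{ii}\le\frac{w^k}{k!}\max_{|J|=k}\det(\Omega_{JJ}).$$

So some $J$ of size $k$ has $\det(\Omega_{JJ})^{1/(2k)}\ge cw/(kL^{3/2})$.

By (B.1), $T_J\in CL\,\mathcal K_J^\circ$ with probability at least $1/2$. Bounding the density of $T_J$ by its maximum gives $\operatorname{vol}(\mathcal K_J^\circ)^{1/k}\ge cw/(kL^{5/2})$. Theorem C.4 then yields $\operatorname{vol}(\mathcal K_J)^{-1/k}\ge cw/L^{5/2}$. ∎

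### B.2 Proofs for Section 3

We first state three lemmas, which are proved at the end of this subsection.

**Lemma B.2 (Square Roots).** *Let $v_1,\dots,v_n$ be independent random vectors with $|v_i|\le1$. Put $\widehat V=\sum_iv_iv_i^\top$, $V=\mathrm E[\widehat V]$ and $\Delta=\widehat V^{1/2}-V^{1/2}$. Then*

$$\mathrm P(\|\Delta\|_{\rm op}>CL^{3/2})\le n^{-5}\quad\text{and}\quad\mathrm E\|\Delta\|_{\rm op}\le CL^{3/2}.$$

*Consequently, if $z_1,\dots,z_n$ are independent and $z_iz_i^\top\preceq Q$, then*

$$\mathrm E\Big[\mathcal W\Big(\nu\big(\textstyle\sum_iz_iz_i^\top\big),\nu\big(\sum_i\mathrm E[z_iz_i^\top]\big)\Big)\Big]\le CL^{3/2}\ell(Q).\tag{B.2}$$

**Lemma B.3 (Coupling).** *Let Assumption 3.1 hold and let $Q$ be feasible. There is a coupling of $S=\sum_iU_ix_i$ with $G\sim\nu(\operatorname{Cov}S)$ such that, for every seminorm $N$,*

$$\mathrm E[N(S-G)]\le CL^2\ell_N(Q)\quad\text{and}\quad\mathrm P\big(N(S-G)>CL^{5/2}\ell_N(Q)\big)\le n^{-3}.$$

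**Lemma B.4 (Quantile Comparison).** *Let $G$ be centered Gaussian, $N$ a seminorm, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$. The $(1-\alpha)$-quantile $g$ of $N(G)$ is at least $\mathrm E[N(G)]/3$. If $\mathrm P(N(S-G)>\delta)<\alpha\varepsilon/5$, then the $(1-\alpha)$-quantile of $N(S)$ is within $\varepsilon g+\delta$ of $g$.*

*Proof of Theorem 3.1.* Write $x_i=Q^{1/2}v_i$, and apply Lemma B.2 to the vectors $U_iv_i$. Given the residuals, $Q^{1/2}\widehat V^{1/2}\Gamma$ has the law of $nS_n^e$, and $Q^{1/2}V^{1/2}\Gamma$ has the law of $nG_n$. Their difference is Gaussian with covariance at most $\|\Delta\|_{\rm op}^2Q$. By (a) and (c), its seminorm exceeds $C\sqrt L\,\|\Delta\|_{\rm op}\ell_N(Q)$ with conditional probability at most $n^{-3}$.

Take $\varepsilon=n^{-1/2}$. Then $n^{-3}<\alpha\varepsilon/5$, because $\alpha\ge1/n$ and $n\ge3$. Since $\operatorname{Cov}(nS_n)\preceq nQ$, facts (a) and (c) also give $\varepsilon\,ng_N\le C\sqrt L\,\ell_N(Q)$.

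Apply Lemma B.4 to this coupling and to that of Lemma B.3. We obtain (3.1) with

$$\Xi=C\big(L^{5/2}+\sqrt L\,\|\Delta\|_{\rm op}\big).$$

For $N\in\mathcal N$ we have $\ell_N(Q)\le\ell(Q)$, so the risk bound follows by minimizing over $Q$. Finally, (3.2) follows from (B.2), the first bound of Lemma B.3, and the triangle inequality. ∎

*Proof of Corollary 3.1.* Take $Q=hH$ as in Example 1, and let $\sigma^2=\min_i\mathrm E[U_i^2]$. Then $Q\preceq h\sigma^{-2}\operatorname{Cov}(nS_n)$. Lemma B.4 gives $\ell_N(Q)/n\le3\sqrt h\,g_N/\sigma$. By (3.1), both $q_N/g_N$ and $\widetilde q_N/g_N$ are within $3\Xi\sqrt h/\sigma=o_{\mathrm P}(1)$ of one. ∎

*Proof of Theorem 3.2.* By Lemma B.1, it suffices to prove a lower bound of $c\beta/n$. Assume $\beta>0$, let $J$ attain the maximum defining $\beta$, and put $k=|J|$.

**Step 1: Projections are small.** Let $\emptyset\ne I\subseteq J$, and let $\Pi_I$ be the coordinate projection. By convexity, the fiber of $\mathcal K_J$ over each point of $\frac12\Pi_I\mathcal K_J$ contains a translate of $\frac12\mathcal K_{J\setminus I}$. Therefore

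$$\beta^{-k}=\operatorname{vol}(\mathcal K_J)\ge2^{-k}\operatorname{vol}(\Pi_I\mathcal K_J)\operatorname{vol}(\mathcal K_{J\setminus I}).$$

By the definition of $\beta$, the last factor is at least $\beta^{|I|-k}$. Hence

$$\operatorname{vol}(\Pi_I\mathcal K_J)\le2^k\beta^{-|I|}.\tag{B.3}$$

**Step 2: A family of residual laws.** For $A\subseteq J$, define $P_A\in\mathcal P$ as follows. If $i\notin A$, then $U_i=0$. If $i\in A$, then $U_i$ is zero with probability $1/8$ and otherwise uniform on $[-1,1]$.

Let $N_A(y)$ be the $\|\cdot\|$-distance from $y$ to the span of $\{x_i:i\in A\}$. Then $N_A\in\mathcal N$, and $N_A(S_n)=0$ under $P_A$.

Put $r=2^{-288}\beta$. We claim that if $|A'\setminus A|\ge k/36$, then

$$P_{A'}\big(N_A(nS_n)>r\big)\ge5/8.\tag{B.4}$$

Let $I=\{i\in A'\setminus A:U_i\ne0\}$. Markov's inequality, applied to the number of zeros in $A'\setminus A$, shows that $|I|>k/72$ with probability at least $3/4$.

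Given $I$, the vector $U_I$ is uniform on $[-1,1]^I$. If $N_A(nS_n)\le r$, then $U_J-u\in r\mathcal K_J$ for some $u$ supported on $A$. Since $I\cap A=\emptyset$, this forces $U_I\in r\Pi_I\mathcal K_J$. When $|I|>k/72$, (B.3) bounds the conditional probability of that event by

$$2^k(r/\beta)^{|I|}\le2^{-3k}\le1/8.$$

This proves (B.4).

**Step 3: The laws cannot be told apart.** Draw $A$ uniformly from the subsets of $J$, and then $U\sim P_A$. Draw $A'$ from the conditional law of $A$ given $U$, conditionally independently of $A$. Then $(A',U)$ and $(A,U)$ have the same law.

Given $U_i=0$, the probability that $i\in A$ is $1/9$. So $\mathrm P(i\in A'\setminus A)=1/18$ for each $i\in J$. Since $|A'\setminus A|\le k$, it follows that $|A'\setminus A|\ge k/36$ with probability at least $1/36$.

On this event, the quantile $q_{N_A}$ is zero under $P_A$ and, by (B.4), at least $r/n$ under $P_{A'}$. The losses of $\check q$ relative to $P_A$ and $P_{A'}$ then sum to at least $r/n$. The two losses have the same expectation, so $\mathrm{Risk}(\check q)\ge r/(72n)$.

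On the same event, the two laws of $S_n$ are at $\mathcal W$-distance at least $5r/(8n)$, because $N_A$ is 1-Lipschitz for $\|\cdot\|$. The second claim follows in the same way. ∎

*Proof of Lemma B.2.* Let $s_j=100L\,2^j$ for $0\le j\le j^*$, where $j^*$ is the first index with $s_{j^*}\ge n$. Put $\varepsilon_j=5\sqrt{L/s_j}\le1/2$.

Fix $s=s_j$, and let $y_i=(V+sI)^{-1/2}v_i$ and $M_i=y_iy_i^\top-\mathrm E[y_iy_i^\top]$. Then $\|M_i\|_{\rm op}\le1/s$ and

$$\sum_i\mathrm E[M_i^2]\preceq s^{-1}(V+sI)^{-1}V.$$

The right-hand side has norm at most $1/s$ and trace at most $n/s$. Raise its largest eigenvalue to $1/s$, and apply Theorem C.1 with $t=\varepsilon_j$. The failure probability is at most $8(n+1)n^{-75/7}$. There are at most $n$ indices $j$. So, with probability at least $1-n^{-5}$,

$$-\varepsilon_j(V+s_jI)\preceq\widehat V-V\preceq\varepsilon_j(V+s_jI)\quad\text{for all }j\le j^*.\tag{B.5}$$

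We now use the identity

$$\Delta=\frac1\pi\int_0^\infty\sqrt s\,H_s\,ds,\qquad H_s:=(V+sI)^{-1}-(\widehat V+sI)^{-1}.$$

On the event (B.5), there are three ranges.

- For $s\le s_0$, we have $\|H_s\|_{\rm op}\le1/s$.
- For $s\in[s_j,2s_j]$, the matrix $\widehat V+sI$ lies between $(1-\varepsilon_j)(V+sI)$ and $(1+\varepsilon_j)(V+sI)$. Hence $\|H_s\|_{\rm op}\le2\varepsilon_j/s\le15\sqrt L\,s^{-3/2}$.
- For $s\ge s_{j^*}$, we use $\|V\|_{\rm op}\le n\le s_{j^*}$ to get $\|H_s\|_{\rm op}\le\|\widehat V-V\|_{\rm op}/s^2\le10\sqrt{Ls_{j^*}}/s^2$.

Integrating,

$$\pi\|\Delta\|_{\rm op}\le20\sqrt L+15\sqrt L\,\ln(s_{j^*}/s_0)+20\sqrt L\le CL^{3/2}.$$

The bound on the mean follows because $\|\Delta\|_{\rm op}\le\sqrt n$ always. For (B.2), write $z_i=Q^{1/2}v_i$ and generate both Gaussian vectors from the same $\Gamma$. By (a), their difference $Q^{1/2}\Delta\Gamma$ has conditional expected norm at most $\|\Delta\|_{\rm op}\ell(Q)$. ∎

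*Proof of Lemma B.3.* Write $x_i=Q^{1/2}v_i$ with $|v_i|\le1$.

**Step 1: The coupling.** By Skorokhod's embedding, $U_i=B_i(T_i)$, where the pairs $(B_i,T_i)$ are independent, $B_i$ is a Brownian motion, and $T_i$ is its exit time from an independent random subinterval of $[-1,1]$. We have $\mathrm E[T_i]=\mathrm E[U_i^2]$. The exit time $T$ from $[-1,1]$ has $\mathrm E[\mathrm e^T]=1/\cos\sqrt2<7$, so $\mathrm P(T_i\ge t)\le7\mathrm e^{-t}$.

Put

$$\widehat V_t=\sum_i\mathbf 1\{t\le T_i\}v_iv_i^\top,\qquad V_t=\mathrm E[\widehat V_t],\qquad\Delta_t=\widehat V_t^{1/2}-V_t^{1/2}.$$

The martingale $\sum_iB_i(t\wedge T_i)v_i$ has quadratic variation $\int_0^t\widehat V_s\,ds$. On an enlarged space, there is thus a Brownian motion $W$ in $\mathbb R^p$ with $\sum_iU_iv_i=\int_0^\infty\widehat V_t^{1/2}dW_t$. Define

$$G=Q^{1/2}\int_0^\infty V_t^{1/2}dW_t.$$

Since $\int_0^\infty V_t\,dt=\sum_i\mathrm E[U_i^2]v_iv_i^\top$, this is a Gaussian vector with the required covariance. Also, $S-G=Q^{1/2}\int_0^\infty\Delta_t\,dW_t$.

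**Step 2: Truncation.** Let $a=CL^{3/2}$ be the threshold in Lemma B.2, and let $t_0=4L$. Define the predictable process $\Delta_t'=\Delta_t\mathbf 1\{t\le t_0,\ \|\Delta_t\|_{\rm op}\le a\}$, and put $R=\int_0^\infty(\Delta_t-\Delta_t')\,dW_t$.

We have $\operatorname{tr}\Delta_t^2\le\operatorname{tr}\widehat V_t+\operatorname{tr}V_t$. The Itô isometry and Lemma B.2, applied at each fixed $t$, give

$$\mathrm E|R|^2\le t_0\cdot2n\cdot n^{-5}+\int_{t_0}^\infty14n\,\mathrm e^{-t}dt\le22n^{-3}.$$

**Step 3: Gaussian domination.** With an independent Brownian motion $W'$, put

$$M=\int_0^{t_0}\Delta_t'\,dW_t,\qquad M'=\int_0^{t_0}\big(a^2I-(\Delta_t')^2\big)^{1/2}dW_t'.$$

By Lévy's characterization, $M\pm M'=a\sqrt{t_0}\,\Gamma_\pm$ with each $\Gamma_\pm$ standard Gaussian. Using (b),

$$N(S-G)\le\tfrac12a\sqrt{t_0}\,\big\{N(Q^{1/2}\Gamma_+)+N(Q^{1/2}\Gamma_-)\big\}+2\ell_N(Q)|R|.$$

Since $a\sqrt{t_0}\le CL^2$, taking expectations gives the first claim. The second follows from (c) and $\mathrm P(|R|>7)\le n^{-3}/2$. ∎

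*Proof of Lemma B.4.* The case $N(G)=0$ almost surely is immediate. Otherwise $N(G)$ has a continuous law, so $\mathrm P(N(G)>g)=\alpha$. Theorem C.5 gives $\mathrm P(N(G)>tg)\le2^{-(t+1)/2}$ for $t\ge1$. Integrating, $\mathrm E[N(G)]\le3g$. The same theorem gives

$$\mathrm P\big(N(G)>(1+\varepsilon)g\big)\le\alpha2^{-\varepsilon/2}\le\alpha(1-\varepsilon/4),$$

$$\mathrm P\big(N(G)>g/(1+\varepsilon)\big)\ge\alpha2^{\varepsilon/3}\ge\alpha(1+\varepsilon/5).$$

Since $|N(S)-N(G)|\le N(S-G)$, the quantile of $N(S)$ lies between $g/(1+\varepsilon)-\delta$ and $(1+\varepsilon)g+\delta$. ∎

### B.3 Proofs for Section 4

*Proof of Theorem 4.1.* We regard each sample as a random half of a sample twice as large.

**Step 1: Second moments.** Given $Z_1,\dots,Z_{2m}$, choose $z_i$ from $\{Z_i,Z_{m+i}\}$ by independent fair coins. The matrix $m^{-1}\sum_{i\le m}z_iz_i^\top$ has conditional mean $\widehat\Sigma_{2m}$. Jointly with $\widehat\Sigma_{2m}$, it has the same law as $\widehat\Sigma_m$. Applying (B.2) conditionally,

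$$\mathrm E\big[\mathcal W(\nu(\widehat\Sigma_m),\nu(\widehat\Sigma_{2m}))\big]\le C\,\frac{\ln^{3/2}m}{\sqrt m}\,\mathrm E[\omega(Z_1,\dots,Z_{2m})].$$

Sum over $m=n,2n,\dots$. Since $\widehat\Sigma_m\to\Sigma$ almost surely, (4.1) follows.

**Step 2: Sums.** Let $T_m=m^{-1/2}\sum_{i\le m}Z_i$ and $d_m=\mathcal W(\mathcal L(T_m),\nu(\Sigma))$. The vectors $Z_i'=(Z_{2i-1}-Z_{2i})/\sqrt2$ are i.i.d. with second moment $\Sigma$. If $Q$ is feasible for $Z_1,\dots,Z_{2m}$, then $2Q$ is feasible for $Z_1',\dots,Z_m'$. Hence $\rho_m(Z')\le2\rho_m(Z)$.

Choosing one member of each pair by independent random signs $\chi_i$ shows that

$$T_m\overset{d}{=}\frac1{\sqrt2}\Big(T_{2m}+\frac1{\sqrt m}\sum_{i\le m}\chi_iZ_i'\Big).$$

Condition on the $Z_i$, and apply Lemma B.3 to the last sum. Then apply (4.1) to $Z'$. The conditional law of $m^{-1/2}\sum_i\chi_iZ_i'$ is thus at expected distance at most $C\rho_m(Z)$ from $\nu(\Sigma)$. At this cost, we may replace it by a Gaussian vector independent of $T_{2m}$. By (d),

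$$d_m\le\big(d_{2m}+C\rho_m(Z)\big)/\sqrt2.$$

For the given law of $Z$, the sequence $d_m$ is bounded, and $\rho_{2m}(Z)\le\rho_m(Z)$. Iterating from $m=n$ proves (4.2). ∎

*Proof of Theorem 4.2.* Using the same multipliers shows that $\Delta_n$ bounds the distance between $\nu(\widehat\Sigma_n)$ and the conditional law of $\sqrt n\,\mathbb E_n[e_i\widehat U_iX_i]$. By Theorem 4.1, this conditional law and $\mathcal L(\sqrt nS_n)$ are both within $o_{\mathrm P}(\alpha_n\ell(\Sigma))$ of $\nu(\Sigma)$.

Let $g\ge\ell(\Sigma)/3$ be the Gaussian quantile, and fix $\varepsilon\in(0,1]$. Consider a law at distance less than $\alpha_n\varepsilon^2\ell(\Sigma)/15$ from $\nu(\Sigma)$. By Markov's inequality and Lemma B.4 with $\delta=\varepsilon g$, its quantile is within $2\varepsilon g$ of $g$. Hence $\widehat q_n/q_n\to_{\mathrm P}1$. The last claim follows from $\mathrm P(\|S_n\|>q_n)\le\alpha_n$. ∎

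*Proof of Theorem 4.3.* Assumption 4.1 holds in this model, and $\rho_n(UX)\le\rho_n(X)$ because $|U|\le1$. It remains to bound $\Delta_n$.

**Step 1: A good candidate.** Let $\mathcal E(\theta)\ge0$ be the excess risk, and put $r=\mathcal R(\theta_0)+1/(n\lambda_n^*)$. The loss is 1-Lipschitz. By symmetrization and contraction, the excess training loss differs from $\mathcal E(\theta)$ by

$$O_{\mathrm P}\big(r\,\mathrm E\|\mathbb E_n[e_iX_i]\|\big)=o_{\mathrm P}(\lambda_n^*r),$$

uniformly over the ball $\mathcal R(\theta-\theta_0)\le4r$. On the boundary of this ball, $\mathcal R(\theta)-\mathcal R(\theta_0)\ge2r$. By convexity, with probability tending to one, each $\widehat\theta_k(\lambda_n^*)$ lies in the ball and has excess risk at most $2\lambda_n^*r$.

**Step 2: Validation.** Define

$$\xi_{k,\lambda}=\sum_{i\in I_k}\big\{m(X_i^\top\widehat\theta_k(\lambda),Y_i)-m(X_i^\top\theta_0,Y_i)\big\},\qquad v_{k,\lambda}(x)=F(x^\top\widehat\theta_k(\lambda))-F(x^\top\theta_0).$$

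Let $\|v\|_P^2=\mathrm E[v(X)^2]$, with $v$ held fixed. Given the training data, $\mathrm e^{-\xi_{k,\lambda}}$ is a likelihood ratio. The comparison of total variation with Hellinger distance gives

$$\mathrm E[\mathrm e^{-\xi_{k,\lambda}/2}]\le\big(1-\|v_{k,\lambda}\|_P^2/2\big)^{|I_k|}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$\xi_{k,\lambda}\ge|I_k|\,\|v_{k,\lambda}\|_P^2-2\ln(nK|\Lambda_n|)\quad\text{for all }k\text{ and }\lambda.$$

Since $\mathrm E[\mathrm e^{-\xi_{k,\lambda}}]=1$, the negative part of $\xi_{k,\lambda}$ has conditional mean at most one. On the event of Step 1, the positive part of $\xi_{k,\lambda_n^*}$ therefore has conditional mean at most $2n\lambda_n^*r+1$. Because $\sum_k\xi_{k,\widehat\lambda}\le\sum_k\xi_{k,\lambda_n^*}$, we conclude that $\max_k\|v_{k,\widehat\lambda}\|_P=O_{\mathrm P}(\delta_n)$.

**Step 3: Conclusion.** Given the training data, the vectors $v_{k,\lambda}(X_i)X_i$, $i\in I_k$, are i.i.d. Their leverage widths are at most those of the $X_i$, because $|v_{k,\lambda}|\le1$. Also, $\rho_{|I_k|}(X)$ is at most a constant times $\rho_n(X)$.

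Apply (4.1) for each pair $(k,\lambda)$, and sum the errors over these pairs. Using (a) and the inequality $\psi(M\delta)\le M\psi(\delta)$ for $M\ge1$,

$$\Delta_n\le\sum_k\ell\big(\mathbb E_{I_k}[v_{k,\widehat\lambda}(X_i)^2X_iX_i^\top]\big)=O_{\mathrm P}\big(\psi(\delta_n)+|\Lambda_n|\rho_n(X)\big).$$

Theorem 4.2 now applies. ∎

### B.4 Proofs for Section 5

*Proof of Theorem 5.1 and Corollary 5.1.*

**Upper bounds.** The couplings of two given laws on $\mathbb R^{\mathcal F}$ form a weakly compact set. By lower semicontinuity and monotone convergence, $\mathcal W$ for $\mathcal F$ is the increasing limit of $\mathcal W$ along finite subclasses. We may therefore take $\mathcal F$ finite.

Let $X_i=x(\zeta_i)$, $\mu=\mathrm E[X_i]$ and $Z_i=X_i-\mu$. If $Q$ is feasible for the $X_i$, then $2Q+2\mu\mu^\top$ is feasible for the $Z_i$. By (b), $\|\mu\|\le\sqrt{\pi/2}\,\mathrm E[\omega(X_1,\dots,X_m)]$. Hence $\rho_n(Z)\le C\rho_n(X)$.

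Centering the bootstrap at the sample mean rather than at $\mu$ costs at most $\mathrm E\|\mathbb E_n[Z_i]\|$. By Gaussian symmetrization and (a), this is at most

$$\sqrt{2\pi/n}\;\mathrm E[\omega(Z_1,\dots,Z_n)]\le C\rho_n(Z).$$

Theorem 4.1 therefore gives $a_n(P)+b_n(P)\le C\rho_n(X)$. Lemma 2.1 turns this into the upper bound of Theorem 5.1, and Example 3 turns it into Corollary 5.1.

**Lower bound.** Take any points $z_1,\dots,z_n$ and put $x_i=x(z_i)$. These vectors span a finite-dimensional normed space, so Lemmas 2.1 and B.1 give $\beta\ge c\,\mathrm{hd}/L^{5/2}$. Assume $\beta>0$, let $J$ attain it, and put $k=|J|$. The vectors $x_j$, $j\in J$, are linearly independent.

Let $P$ put mass $1/2$ at $z_0$ and mass $1/(2k)$ at each $z_j$, $j\in J$. In the basis $(x_j)_{j\in J}$, the coordinates of $\sqrt n\,\mathbb G_n$ lie in a fixed translate of $\mathbb Z^J$. The coordinates of $\sqrt n\,\mathbb G_P$ are Gaussian with covariance

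$$\frac n{2k}\Big(I-\frac1{2k}\mathbf 1\mathbf 1^\top\Big)\succeq\frac14I.$$

The $\mathrm N(0,1/4)$ density, summed over integer translates, is at most two. So the Gaussian coordinates, reduced modulo $\mathbb Z^J$, have density at most $2^k$. They fall within $(\beta/4)\mathcal K_J$ of the translated lattice with probability at most

$$2^k(\beta/4)^k\operatorname{vol}(\mathcal K_J)=2^{-k}\le1/2.$$

Hence $a_n(P)\ge\beta/(8\sqrt n)$. Taking the supremum over the points completes the proof. ∎

## C Fundamental Tools

**Theorem C.1 (Matrix Bernstein Inequality; Tropp, 2015, Theorem 7.3.1).** *Let $M_i$ be independent centered symmetric matrices with $\|M_i\|_{\rm op}\le b$ and $\sum_i\mathrm E[M_i^2]\preceq A$. Put $v=\|A\|_{\rm op}>0$. For $t\ge\sqrt v+b/3$,*

$$\mathrm P\Big(\Big\|\sum_iM_i\Big\|_{\rm op}\ge t\Big)\le\frac{8\operatorname{tr}A}{v}\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Theorem C.2 (Vector Balancing; Banaszczyk, 1998).** *Let $\mathcal K$ be a closed convex set of standard Gaussian measure at least $1/2$. For any finitely many vectors with $|v_i|\le1$, there are signs such that $\sum_i\chi_iv_i\in5\mathcal K$.*

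**Theorem C.3 (Gaussian Projection; Pisier, 1989, Chapter 2).** *Let $G\sim\nu(Q)$ with $Q\succ0$, and let $f$ take values in the unit ball of a norm $\phi$ on $\mathbb R^n$. Then $T=\mathrm E[f(G)G^\top]Q^{-1}G$ satisfies $\mathrm E[\phi(T)^2]^{1/2}\le C\ln(n+1)$.*

**Theorem C.4 (Santaló's Inequality; see Pisier, 1989, Chapter 7).** *A symmetric convex body $\mathcal K\subset\mathbb R^k$ satisfies $\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^\circ)\le(2\pi\mathrm e/k)^k$.*

**Theorem C.5 (Dilation Inequality; Guédon, 1999).** *For a centered Gaussian vector $G$, a seminorm $N$, $s>0$ and $t\ge1$,*

$$\mathrm P(N(G)>ts)\le\mathrm P(N(G)>s)^{(t+1)/2}.$$
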